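\documentclass{article}
\usepackage[letterpaper]{geometry}
\usepackage[T1]{fontenc}
\usepackage[algoruled]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A Short Proof for Linear-Space Parallel\\
Diameter Approximation in Unweighted Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ceccarello, Pietracaprina, Pucci and Upfal showed that the diameter of
a connected, unweighted, undirected $n$-node graph can be approximated
within a factor $O(\log^3 n)$, with high probability, by a MapReduce
algorithm with linear total memory and $\Theta(n^\epsilon)$ local
memory, for any constant $\epsilon\in(0,1)$. On graphs of large diameter
and small doubling dimension, the number of rounds is far below the
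diameter.

We give a short, self-contained proof of their theorem. It rests on one
property of random-shift clustering, which we prove by counting: a union
of $t$ small balls meets fewer than $16t$ clusters, except with
probability $2^{-t}$. This property bounds the number of nodes, the
number of edges and the diameter of the quotient graph. Under the same
assumptions, the proof lowers the approximation factor to $O(\log n)$
and saves a factor $\log n$ in the bound on the rounds.
\end{abstract}

\section{Introduction}

A breadth-first search estimates the diameter $\Delta$ of a graph within
a factor two in linear space, but it takes $\Theta(\Delta)$ parallel
rounds. Repeated squaring of the adjacency matrix takes few rounds, but
needs at least quadratic space. \emph{Graph decomposition} combines the
advantages of the two: short searches partition the graph into clusters,
and the expensive computation is carried out only on the small
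\emph{quotient graph} obtained by contracting them.

This is the route taken by Ceccarello, Pietracaprina, Pucci and
Upfal~\cite{CPPU15}. Their main result, Theorem~4 of their paper,
concerns a connected, unweighted, undirected graph with $n$ nodes, $m$
edges and doubling dimension $b$. For any constants
$0<\epsilon'<\epsilon<1$, it provides a MapReduce algorithm with total
memory $\Theta(m)$ and local memory $\Theta(n^\epsilon)$ which, with
high probability, finds $\Delta'$ with
$\Delta\le\Delta'=O(\Delta\log^3 n)$ in
\begin{equation}\label{eq:old}
O\left(\left\lceil
\frac{\Delta\log^{4/b}n}
{\bigl(\max\{m^{1/3}n^{\epsilon/6},\,n^{\epsilon'}\}\bigr)^{1/b}}
\right\rceil\log^2 n\right)
\end{equation}
rounds. Their proof has four main parts. A first clustering procedure
finds a suitable radius, and is analyzed by tracking the uncovered nodes
through its iterations. A second procedure uses that radius, and a
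second analysis of the same kind bounds its number of clusters. A third
argument splits the surroundings of a shortest path into annuli, in
order to count the clusters that meet the path. Finally, a spanner
construction reduces the number of edges of the quotient graph.

We replace these four parts with a single counting argument. We use the
random-shift clustering of Miller, Peng and Xu~\cite{MPX13} at a scale
$r$, and show that a set covered by $t$ balls of radius $r$ meets fewer
than $16t$ clusters, except with probability $2^{-t}$
(Theorem~\ref{thm:balls}). Applied to the balls of a cover of the graph,
this says that the quotient graph has few nodes and also few edges, so
that no spanner is needed. Applied to a shortest path, it says that the
quotient graph has small diameter. The algorithm simply doubles $r$
until the quotient graph is small enough.

The outcome (Theorem~\ref{thm:main}) is the theorem of~\cite{CPPU15} in
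its whole range of parameters, with slightly better bounds. The
approximation factor becomes $O(\log n)$, and in~\eqref{eq:old} one may
take $\epsilon'=\epsilon$ and halve the exponents of both logarithms.
The only probabilistic tools are Markov's inequality and the union
bound, and the only result we quote is the cost of sorting and prefix
computations in MapReduce. The intermediate statements of~\cite{CPPU15}
about its two particular procedures are bypassed, and we do not reprove
them.

After a review of related results in Section~\ref{sec:previous}, we
analyze the clustering in Section~\ref{sec:clustering} and the diameter
estimate in Section~\ref{sec:diameter}. The main theorem is assembled in
Section~\ref{sec:mr}, and Section~\ref{sec:conclusions} closes the
paper.

\section{Previous work}\label{sec:previous}

Meyer~\cite{Meyer08} estimated the diameter from a quotient graph in
external memory, and~\cite{CPPU15} brought the approach to MapReduce. We
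keep the overall plan of~\cite{CPPU15}, including the form of the
estimate, the covering of a doubling graph by balls, and the use of
repeated squaring. The same authors later treated weighted
graphs~\cite{CPPU16,CPPU20}. In~\cite{CPPU16} the radius is guessed by
doubling, as it is here, but the analysis retains the four parts
described above and the factor $O(\log^3 n)$.

Clustering by shifted distances is due to Miller, Peng and
Xu~\cite{MPX13}, who used exponential shifts. Geometric variables play a
similar role in~\cite{LS93,FGV21}, and the second procedure
of~\cite{CPPU15} is also close in spirit. Miller, Peng, Vladu and
Xu~\cite[Lemma~2.2]{MPVX15} proved a geometric tail bound for the number
of clusters meeting \emph{one} ball, and used it to count the edges of a
spanner. Our Lemma~\ref{lem:size} applies their idea to a cover of the
graph.

The work closest to our analysis of the estimate is by Chang, Dani,
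Hayes and Pettie~\cite[Lemmas~2.2 and~2.3]{CDHP20}, on radio networks.
From the one-ball bound they deduce that, with high probability, nodes
at distance $d$ are at distance $O(\lceil d/r\rceil\log n)$ in the
quotient graph. For $d=\Omega(r\log^2 n)$ they improve this to $O(d/r)$,
by grouping distant segments of a shortest path and applying Chernoff
bounds. Theorem~\ref{thm:balls} treats many balls at once, however they
overlap, and gives $O(d/r+\log n)$ for every $d$. Its proof uses the
familiar fact that raising a geometric or exponential variable costs a
fixed factor in probability (see, e.g.,~\cite{KV05}). What we add is the
combination of this fact with a count of unions of prefixes, and the
observation that the resulting bound yields the entire theorem
of~\cite{CPPU15}.

Much better approximations are known when more memory is allowed. The
shortest-path algorithms of~\cite{ASZ20,Li20} approximate the diameter
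within a constant factor in polylogarithmically many rounds, with a
polylogarithmic overhead in total memory. Those of~\cite{DM24,CQ26} take
even fewer rounds, but need a machine whose memory is near-linear in
$n$. All of them rely on considerably heavier machinery, and their
stated bounds do not meet the memory constraints of~\cite{CPPU15}.

\section{Clustering algorithm}\label{sec:clustering}

Throughout the paper, $G=(V,E)$ is a connected, unweighted, undirected
graph with $V=\{0,\dots,n-1\}$, $n\ge2$, $m$ edges and diameter
$\Delta$. The \emph{ball} of radius $r$ around $x$ is
$\{v:\dist(x,v)\le r\}$. Logarithms are binary, and we put
$\ell=\lceil4\log n\rceil$, so that $2^{-\ell}\le n^{-4}$. ``With high
probability'' means with probability $1-O(1/n)$. Any other power of $n$
can be obtained by changing the constant in $\ell$.

The clustering depends on an integer scale $r\ge1$. Every node draws a
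random height, and every node joins the candidate with the best balance
of height and distance. The term $u/n$ in the score only serves to rule
out ties.

\begin{algorithm}[h]
\caption{{\tt SHIFT}$(r)$}
\DontPrintSemicolon
Each $u\in V$ independently draws a \emph{height} $h_u$, with
$\Pr(h_u=j)=2^{-j-1}$ for $j=0,1,2,\dots$\;
The \emph{score} of $u$ at $v$ is $s_u(v)=2rh_u-\dist(u,v)+u/n$\;
Each $v\in V$ takes as its \emph{center} $c(v)$ the node $u$ that
maximizes $s_u(v)$\;
\Return the partition $C$ of $V$ into \emph{clusters} of nodes with the
same center\;
\end{algorithm}

By the triangle inequality,
\begin{equation}\label{eq:lip}
|s_u(v)-s_u(x)|\le\dist(v,x)\qquad\text{for all }u,v,x\in V.
\end{equation}
A step from $v$ along a shortest path to $c(v)$ raises the score of
$c(v)$ by one and every other score by at most one, so the whole path
lies in the cluster of $v$. Thus clusters are connected and contain
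their centers. Let $R=\max_v\dist(v,c(v))$ be the \emph{radius} of $C$.
Since $s_{c(v)}(v)\ge s_v(v)\ge0$ and distances are integers, we have
$\dist(v,c(v))\le2rh_{c(v)}$. Hence, except with probability
$n2^{-\ell}$,
\begin{equation}\label{eq:radius}
\text{all heights are less than $\ell$, and so }R<2r\ell.
\end{equation}

The rest of the analysis is based on the next theorem.

\begin{theorem}\label{thm:balls}
Let $t\ge1$ be an integer, and let $A\subseteq V$ be a fixed set covered
by at most $t$ balls of radius $r$. The probability that $A$ meets $16t$
or more clusters of {\tt SHIFT}$(r)$ is at most $2^{-t}$.
\end{theorem}

\begin{proof}
Let the balls be centered at $x_1,\dots,x_t$, with repetitions if
necessary. Each $x_i$ ranks all the nodes $u\in V$ by decreasing score
$s_u(x_i)$. Call a set $S$ of $t$ nodes \emph{leading} if
$S=P_1\cup\dots\cup P_t$, where $P_i$ is a possibly empty prefix of the
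$i$th ranking.

Whatever the heights, there are at most $4^t$ leading sets. Indeed, if
$P_i$ adds $a_i$ new nodes to $P_1\cup\dots\cup P_{i-1}$, these must be
the first $a_i$ nodes of the $i$th ranking not already present. So $S$
is determined by the nonnegative integers $a_1,\dots,a_t$, which sum to
$t$, and there are $\binom{2t-1}{t}\le4^t$ such sequences.

Let $W$ be the set of centers of the clusters that meet $A$, and fix a
set $S$ of $t$ nodes. We claim that \emph{if $S\subseteq W$, then adding
one to the height of every node of $S$ makes $S$ leading}. Each $u\in S$
is the center of some node $v$ within distance $r$ of some $x_i$.
By~\eqref{eq:lip}, for every $w\notin S$,
\[
s_u(x_i)+2r\;\ge\;s_u(v)+r\;>\;s_w(v)+r\;\ge\;s_w(x_i).
\]
The change adds $2r$ to the scores of $u$ and leaves those of $w$ as
they were. Afterwards, therefore, the prefix of the $i$th ranking that
ends at $u$ lies in $S$, which proves the claim.

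This change is an injective map on height vectors, and it multiplies the
probability of each vector by exactly $2^{-t}$. Hence
$\Pr(S\subseteq W)\le2^t\Pr(S\text{ is leading})$. Summing over $S$
gives
\[
\mathbb{E}\binom{|W|}{t}\le
2^t\,\mathbb{E}[\text{number of leading sets}]\le8^t .
\]
If $|W|\ge16t$ then $\binom{|W|}{t}\ge(|W|/t)^t\ge16^t$, and Markov's
inequality completes the proof.
\end{proof}

The \emph{quotient graph} $G_C$ is the simple graph whose nodes are the
clusters, two of them being adjacent when an edge of $G$ joins them. Its
\emph{size} is its number of nodes plus its number of edges. The scale
at which $G_C$ becomes small is governed by the following parameter.

\begin{definition}
The \emph{doubling dimension} of $G$ is the least integer $b\ge1$ such
that, for every integer $\rho\ge1$, each ball of radius $2\rho$ is
contained in a union of at most $2^b$ balls of radius $\rho$.
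\end{definition}

Allowing real radii can only increase $b$, so our bounds also hold under
that convention.

\begin{lemma}\label{lem:size}
Let $G$ have doubling dimension $b$, and let $K\ge(16\ell)^2$. There is
a power of two $r^*<8\Delta$, with
$r^*=O(\lceil\Delta\log^{2/b}n/K^{1/b}\rceil)$, such that the quotient
graph of {\tt SHIFT}$(r^*)$ has size at most $K$ with probability at
least $1-n^{-3}$.
\end{lemma}

\begin{proof}
Put $\tau=K/(16\ell)^2\ge1$. Let $\rho$ be the least of $1,2,4,\dots$
with $\rho\ge2\Delta/\tau^{1/b}$. Then $r^*=2\rho$ satisfies the two
stated bounds. Let $j\ge0$ be the least integer with $2^j\rho\ge\Delta$.
Either $j=0$ or $2^j<2\Delta/\rho$, so $2^{jb}\le\tau$. As $V$ is a ball
of radius $2^j\rho$, halving the radius $j$ times covers $V$ by at most
$\tau$ balls of radius $\rho$.

Enlarge these balls to radius $r^*\ge\rho+1$. Now every edge of $G$ has
both endpoints in one ball. There are at most $n$ distinct balls, so by
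Theorem~\ref{thm:balls} with $t=\ell$ all of them meet fewer than
$16\ell$ clusters, except with probability $n2^{-\ell}$. A ball that
meets $q$ clusters accounts for at most $q+\binom q2\le q^2$ nodes and
edges of $G_C$. Hence $G_C$ has size at most $\tau(16\ell)^2=K$.
\end{proof}

\subsection{Approximation to $k$-center}

This subsection is not needed for the main theorem. Let $R_{\rm OPT}(k)$
be the least radius for which $k$ balls cover $V$. Theorem~2
of~\cite{CPPU15} finds $k$ centers whose radius is within a factor
$O(\log^3 n)$ of this optimum, for $k=\Omega(\log^2 n)$. Constant
factors can be reached by other means~\cite{HS86,Thorup05}, and we only
point out that this application also follows from
Theorem~\ref{thm:balls}.

\begin{corollary}\label{cor:kcenter}
Let $16\ell\le k<n$, and run {\tt SHIFT}$(r)$ for $r=1,2,4,\dots$ until
it returns at most $k$ clusters. With high probability, the last scale
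is $O(R_{\rm OPT}(k))$ and the last clustering has radius
$O(R_{\rm OPT}(k)\log n)$.
\end{corollary}

\begin{proof}
Let $\rho=R_{\rm OPT}(k)\ge1$, and let $Z$ be a maximal set of nodes at
pairwise distances greater than $200\rho$. If $|Z|\ge2$, pick for each
$z\in Z$ one node at each of the distances $0,3\rho,\dots,93\rho$ from
$z$. These $32|Z|$ nodes are pairwise more than $2\rho$ apart, so
$32|Z|\le k$. In any case $|Z|\le t$, where
$t=\lfloor k/16\rfloor\ge\ell$, and by maximality the balls of radius
$200\rho$ around $Z$ cover $V$. By Theorem~\ref{thm:balls}, except with
probability $2^{-\ell}$, the search stops no later than the first scale
$r\ge200\rho$. Now apply~\eqref{eq:radius} to the $O(\log n)$ scales up
to this one.
\end{proof}

\section{Diameter estimation}\label{sec:diameter}

Let $\Delta_C$ be the diameter of $G_C$. We estimate $\Delta$ by
\[
\Delta'=(2R+1)(\Delta_C+1).
\]
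The quality of this estimate depends neither on the scale nor on the
doubling dimension.

\begin{theorem}\label{thm:estimate}
For every fixed integer $r\ge1$, the estimate obtained from
{\tt SHIFT}$(r)$ satisfies $\Delta\le\Delta'\le160\,\ell\Delta$ with
probability at least $1-n^{-2}$.
\end{theorem}

\begin{proof}
Any two nodes are joined by a walk through at most $\Delta_C+1$
clusters, which takes at most $2R$ steps inside each cluster and one
step to the next. So $\Delta\le\Delta'$ always holds.

For the upper bound, fix a shortest path for each of the $\binom n2$
pairs of nodes. Each path is covered by $\lceil\Delta/r\rceil$ balls of
radius $r$. Apply Theorem~\ref{thm:balls} with
$t=\lceil\Delta/r\rceil+\ell\le\Delta/r+2\ell$. Except with probability
$\bigl(\binom n2+n\bigr)2^{-\ell}\le n^{-2}$, every one of the paths
meets fewer than $16t$ clusters and~\eqref{eq:radius} holds. Then
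$\Delta_C+1\le16t$ and $2R+1\le4r\ell$. Also $2R+1\le3\Delta$, because
$R$ is a distance in $G$. Therefore
\[
\Delta'\le16(2R+1)\Bigl(\frac{\Delta}{r}+2\ell\Bigr)
\le16\Bigl(4r\ell\cdot\frac{\Delta}{r}+3\Delta\cdot2\ell\Bigr)
=160\,\ell\Delta.\qedhere
\]
\end{proof}

\section{Distributed implementation and performance analysis}
\label{sec:mr}

Like~\cite{CPPU15}, we work in the model MR$(M_G,M_L)$
of~\cite{PPRSU12}. The data are key-value pairs. In one round the pairs
are grouped by key, and a \emph{reducer} turns each group into new
pairs. A reducer may use $M_L$ words of $O(\log n)$ bits, and the whole
computation may use $M_G$ words. From now on $M_G=\Theta(m)$ and
$M_L=\Theta(n^\epsilon)$, for a constant $\epsilon\in(0,1)$.

\begin{fact}[\cite{GSZ11,PPRSU12}]\label{fact:sort}
With local memory $M_L$ and total memory $\Theta(N)$, one can sort $N$
items, or compute their segmented prefix sums under an associative
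operation, in $O(\log_{M_L}N)$ rounds.
\end{fact}

Since $m\le n^2$, a constant number of rounds suffices to group $O(m)$
records by key, to take a count, minimum or maximum in each group, and
to copy a value to all the records of a group.

\begin{lemma}\label{lem:mr}
Let $r=O(n)$. If all heights are less than $\ell$, then the clustering
{\tt SHIFT}$(r)$, its radius $R$, the graph $G_C$ and its size can be
computed in $O(r\log n)$ rounds.
\end{lemma}

\begin{proof}
Each node $v$ keeps one number, a multiple of $1/n$. It starts from
$f_0(v)=s_v(v)$ and is updated by
\[
f_{j+1}(v)=\max\Bigl\{f_j(v),\ \max_{\{v,w\}\in E}f_j(w)-1\Bigr\}.
\]
By Fact~\ref{fact:sort}, updating all nodes takes $O(1)$ rounds. By
induction, $f_j(v)=\max\{s_u(v):\dist(u,v)\le j\}$, so
by~\eqref{eq:radius} we have $f_{2r\ell}(v)=s_{c(v)}(v)$. The fractional
part of this number identifies $c(v)$, and
$\dist(v,c(v))=f_0(c(v))-f_{2r\ell}(v)$. In $O(1)$ more rounds we take
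the largest of these distances, replace each edge $\{v,w\}$ by
$\{c(v),c(w)\}$, discard loops and duplicates, and count the centers and
the remaining edges.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,1)$ be a constant. There is a randomized
MR$(M_G,M_L)$ algorithm, with $M_G=\Theta(m)$ and
$M_L=\Theta(n^\epsilon)$, that has the following guarantee. Given a
connected, unweighted, undirected graph with $n$ nodes, $m$ edges,
diameter $\Delta$ and doubling dimension $b$, with high probability it
returns $\Delta'$ with $\Delta\le\Delta'=O(\Delta\log n)$ within
\[
O\left(\left\lceil
\frac{\Delta\log^{2/b}n}
{\bigl(\max\{m^{1/3}n^{\epsilon/6},\,n^{\epsilon}\}\bigr)^{1/b}}
\right\rceil\log n\right)
\]
rounds. The algorithm does not need to know $b$, and the hidden
constants depend only on $\epsilon$.
\end{theorem}

\begin{proof}
Let $K=\max\{m^{1/3}n^{\epsilon/6},n^\epsilon\}$. We may assume that
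$K\ge(16\ell)^2$, since otherwise $n$ is bounded by a constant. The
algorithm runs {\tt SHIFT}$(r)$ for $r=1,2,4,\dots$ until $G_C$ has size
at most $K$. It then computes $\Delta_C$ and returns
$\Delta'=(2R+1)(\Delta_C+1)$.

Take $r^*<8n$ from Lemma~\ref{lem:size}, and imagine that the heights
for the $O(\log n)$ scales $r\le r^*$ are all drawn in advance. By the
union bound, with high probability~\eqref{eq:radius} and the conclusion
of Theorem~\ref{thm:estimate} hold at all these scales, and the quotient
graph at scale $r^*$ has size at most $K$. The search then stops at some
$r\le r^*$, and $\Delta\le\Delta'\le160\,\ell\Delta$. By
Lemma~\ref{lem:mr}, the search takes
$O((1+2+4+\dots+r^*)\log n)=O(r^*\log n)$ rounds, which is the stated
bound.

It remains to compute $\Delta_C$ in $O(\log n)$ rounds. If
$K=n^\epsilon$, then $G_C$ fits in one reducer. Otherwise
$K^3=mn^{\epsilon/2}$. Take the matrix with $0$ on the diagonal, $1$ for
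the edges of $G_C$ and $\infty$ elsewhere, and square it
$\lceil\log K\rceil$ times in the $(\min,+)$ semiring. The largest entry
of the result is $\Delta_C$. For each squaring we use the standard block
product~\cite{PPRSU12}: cut the matrix into blocks of side
$\sigma=\lceil n^{\epsilon/2}\rceil$, give each of the $O((K/\sigma)^3)$
products of two blocks to its own reducer, and combine the results by
entrywise minima. This uses local memory $O(\sigma^2)=O(n^\epsilon)$ and
total memory $O(K^3/\sigma)=O(m)$, and by Fact~\ref{fact:sort} it takes
$O(1)$ rounds.
\end{proof}

Since $n^\epsilon\ge n^{\epsilon'}$, the round bound of
Theorem~\ref{thm:main} is within~\eqref{eq:old} for every choice of the
parameters. Theorem~4 of~\cite{CPPU15} follows.

\section{Conclusions}\label{sec:conclusions}

For connected unweighted graphs, the diameter theorem of~\cite{CPPU15}
follows from one bound on the number of random-shift clusters that meet
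a union of balls. The doubling dimension enters only in
Lemma~\ref{lem:size}, to supply a small cover of the graph, so any other
bound on covering numbers can take its place. Our comparison
with~\cite{CPPU15} concerns proofs and asymptotic guarantees only. In
the experiments reported there, that paper's clustering had a smaller
radius than random-shift clustering for a similar number of clusters,
and we make no claim about practical performance.

\end{document}
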